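# The Minimax Rate for Locating Zero Subregions in Functional Linear Regression with Multiple Functional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a health outcome is regressed on many sensor curves, one wants to know which curves matter and during which periods. We determine how accurately these periods can be located. Suppose the coefficient functions leave zero at order $\gamma$, and the covariance is comparable to a stationary one with monotone spectral density or to one with a trigonometric eigenbasis. For any decay of its eigenvalues $\lambda_k$, the minimax rate is the solution $h_n$ of
$$h\sum_{k\ge1}\min\{k,\log_+(nh^{2\gamma+1}\lambda_k)\}=1 .$$
A single estimator attains this rate without knowing the covariance or $\gamma$. It assumes no smoothness of the coefficients, and it selects a bounded number of active covariates among $e^{o(n)}$. For very smooth curves, the edge of a zero subregion can be located far below the scale at which the coefficient itself can be resolved. For analytic kernels such as the squared-exponential, the edge error is the square of that scale.

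## 1 Introduction

Motion sensors record dozens of curves per subject, and scalar-on-function regression relates them to a clinical score. A fitted model is interpreted through its zeros: a joint is irrelevant, or it stops being relevant once the subject has stood up. Cao et al. (2023) call these two features global and local sparsity, and their combination double-sparsity. A statement of the second kind is useful only if we know how precisely the time of the change can be determined.

Global sparsity has a developed theory (Roche, 2019; Guo et al., 2023). For local sparsity there are penalized methods (James et al., 2009; Zhou et al., 2013; Lin et al., 2017) and Bayesian ones (Zhu et al., 2026). Lin et al. (2017) identify the zero subregion up to a fixed neighbourhood. Hall and Hooker (2016) and Guan et al. (2020) estimate a truncation point consistently, and the former observe numerically that accuracy depends on how the coefficient approaches zero. To our knowledge the minimax rate has not been determined, even for one covariate.

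Cao et al. (2023) state an oracle property for their FadDoS estimator. Their Lemma 2 requires the eigenvalues of $(M_n/n)\boldsymbol U^T\boldsymbol U$ to stay away from zero, where $U_{ip}=\int X_iB_p$ and the $B_p$ are B-splines on $M_n$ knot intervals. This cannot hold for curves of bounded norm. Cauchy–Schwarz gives $\sum_p(\int_0^1XB_p)^2\le\|X\|_2^2/M_n$, so the trace is bounded while the dimension diverges. A theory of local sparsity therefore has to account for ill-posedness.

The closest minimax results concern jumps observed through a known convolution with polynomial Fourier decay (Neumann, 1997; Goldenshluger et al., 2006). They exploit smoothness on both sides of the jump, whereas we exploit vanishing on one side. Brunel et al. (2021) estimate the support of a density under Gaussian errors, with upper and lower bounds that differ by a power of $\log n$.

This paper makes three contributions. First, it gives the minimax rate by one formula that covers every eigenvalue decay. Second, it constructs an estimator that adapts to the covariance and to the order of the edges with no logarithmic loss. Third, it shows that exact zeros can be located below the resolution limit for the coefficient, and it finds the exact cost of a one-sided margin condition for very smooth curves.

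Several tools are classical. Building estimators from tests follows Donoho and Liu (1991) and Birgé (2006), and we use the closest-pair test for convex sets (see Goldenshluger et al., 2015). The sum of logarithms in the rate is analogous to the causal filtering formula of Yovits and Jackson (1955). The squared scale is familiar from the extreme zeros of orthogonal polynomials (Szegő, 1975). The main new steps are the matching inequalities in Lemmas 3 and 4.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 evaluates them for standard covariances, and Section 5 concludes. The supplementary material contains all proofs.

## 2 Methodology

### 2.1 Global and Local Sparsity with Edges of Given Order

We observe independent copies $(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, from the model
$$Y=\langle\boldsymbol X,\boldsymbol\beta\rangle+\epsilon=\sum_{j=1}^J\int_0^1X_j(t)\beta_j(t)\,dt+\epsilon ,$$
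where $\epsilon\sim N(0,\sigma^2)$ is independent of $\boldsymbol X$. We write $\|\boldsymbol u\|_n^2=n^{-1}\sum_i\langle\boldsymbol X_i,\boldsymbol u\rangle^2$, $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$ and $x_+^0=\mathbb I(x>0)$. The norm $\|u\|_*$ is the supremum of $|\int_Tu|$ over intervals $T\subset[0,1]$.

Fix positive integers $K,\bar\gamma$ and constants $L>1$ and $\Delta\in(0,1/4)$. Put $d=\Delta/4$ and fix $0<\eta\le d^{\bar\gamma+1}/(L(\bar\gamma+1))$. For $0\le\gamma'\le\gamma\le\bar\gamma$, let $\mathcal F(\gamma',\gamma)$ be the class of measurable $\beta$ with $|\beta|\le L$ for which $[0,1]$ splits into one or more intervals of length at least $2\Delta$, alternately *zero* and *active*, such that:

1. $\beta=0$ on the zero intervals.
2. Each interior division point $\theta$, called an *edge*, has a sign $\varsigma$ with $L^{-1}x^{\gamma}\le\varsigma\beta(t)\le Lx^{\gamma'}$ whenever $t$ is on the active side at distance $x\in(0,\Delta]$ from $\theta$.
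3. Every subinterval of length $d$ of an active interval contains an interval $T$ with $|\int_T\beta|\ge\eta$.

The third condition prevents a long stretch of negligible signal from imitating a zero subregion. It allows sign changes.

Let $S(\beta)$ be the union of the active intervals. Let $\Theta(\gamma',\gamma)$ consist of the vectors with entries in $\mathcal F(\gamma',\gamma)$, at most $K$ of them nonzero, and put $\Theta(\gamma)=\Theta(\gamma,\gamma)$. The loss and the minimax risk are
$$\mathrm{err}(\hat{\boldsymbol S})=\sum_{j=1}^J\mathrm{Leb}\big(\hat S_j\,\triangle\,S(\beta_j)\big),\qquad R_n(\Theta)=\inf_{\hat{\boldsymbol S}}\sup_{\boldsymbol\beta\in\Theta}\mathbb E\,\mathrm{err}(\hat{\boldsymbol S}).$$

### 2.2 Initial Estimator

Let $\mathcal N$ be a maximal $(1/\log n)$-separated subset of $\mathcal F(0,\bar\gamma)$ in $\|\cdot\|_*$ that contains $0$. Primitives of functions in this class are $L$-Lipschitz, so $\log|\mathcal N|=O(\log n)$. Let $\mathcal M$ be the set of vectors with entries in $\mathcal N$, at most $K$ of them nonzero.

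The initial estimator $\boldsymbol\beta^\circ$ minimizes the residual sum of squares over $\mathcal M$. It supplies the selected set $\hat{\mathcal A}=\{j:\beta_j^\circ\ne0\}$ and, for each edge, a rough position, an orientation and a sign.

### 2.3 Tests between Boxes

Consider an edge $\theta^\circ$ of $\beta_j^\circ$ with positive sign and with the zero interval on its left. The other cases are obtained by reflection and change of sign.

At level $m$ put $\ell=2^{-m}$. For integers $p$ and $0\le q\le m\bar\gamma$, the *cell* $(p,q)$ is the rectangle $[p\ell,(p+1)\ell)\times[q/m,(q+1)/m)$ of values of $(\theta,\gamma)$. Its *box* is the convex set of vectors $\boldsymbol b$ whose entries are bounded by $L$, vanish outside $\hat{\mathcal A}$, and satisfy
$$L^{-1}\big(t-(p+1)\ell\big)_+^{(q+1)/m}\le b_j(t)\le L\,(t-p\ell)_+^{q/m}\qquad\text{for }|t-p\ell|\le\Delta/2. \tag{1}$$

To test two cells, we find a pair of points, one in each box, at minimal distance in $\|\cdot\|_n$. This is a least squares problem with pointwise constraints. The cell whose point has the smaller residual sum of squares wins.

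Two cells are *far* if $|p-p'|\ge2$ or $|q-q'|\ge G$.

### 2.4 Algorithm

The integers $G$ and $m_0$ are fixed in Lemma 6 and depend only on $L,\Delta,\bar\gamma$.

**Algorithm 1.** For each edge $\theta^\circ$ of the initial estimator:

1. The candidates at level $m_0$ are the cells with $|p-\lfloor2^{m_0}\theta^\circ\rfloor|\le1$.
2. For $m=m_0,\dots,\lceil\log_2n\rceil$, select a candidate that wins against every candidate far from it. If there is none, select any candidate. The candidates at level $m+1$ are the cells that meet some level-$m$ cell not far from the selected one.
3. Replace $\theta^\circ$ by the value $\hat\theta=p\ell$ of the last selected cell.

The new edges define $\hat S_j$ for $j\in\hat{\mathcal A}$, and $\hat S_j=\emptyset$ otherwise. Two candidates at the same level satisfy $|p-p'|\le5$ and $|q-q'|\le\max(4G,m_0\bar\gamma)$, so each edge needs $O(\log n)$ convex programs. The procedure does not use $\gamma$, $\sigma$ or the covariance.

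## 3 Asymptotic Properties

We compare the covariance with a quadratic form $Q$ on $L^2[0,1]$ of one of two types.

- **(S)** $Q(u)=\int|\hat u|^2f$, where the spectral density $f\ge0$ is even, nonincreasing on $(0,\infty)$, and satisfies $0<\int f<\infty$.
- **(T)** $Q(u)=\sum_k\lambda_k\langle u,\phi_k\rangle^2$, where $(\lambda_k)$ is any positive, nonincreasing, summable sequence. Here $(\phi_k)$ is the Fourier basis, the cosine basis, the sine basis or the basis $\sqrt2\sin((k-\frac12)\pi t)$, ordered by frequency.

In both cases the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $Q$ are positive and summable. We assume the following, for a constant $\kappa\ge1$ and all $\boldsymbol u$ with at most $2K$ nonzero entries.

**(A.1)** $\mathbb E\langle\boldsymbol X,\boldsymbol u\rangle^4\le\kappa\,(\mathbb E\langle\boldsymbol X,\boldsymbol u\rangle^2)^2$.

**(A.2)** $\kappa^{-1}\sum_jQ(u_j)\le\mathbb E\langle\boldsymbol X,\boldsymbol u\rangle^2\le\kappa\sum_jQ(u_j)$.

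**(A.3)** $\log J=o(n)$.

Gaussian covariates satisfy (A.1). Assumption (A.2) allows dependent and nonstationary covariates. Define
$$I(N)=\sum_{k\ge1}\min\{k,\log_+(N\lambda_k)\},\qquad D(N)=\#\{k:N\lambda_k\ge1\},$$
and let $h_n=h_n(\gamma)$ be the unique solution of
$$h\,I(nh^{2\gamma+1})=1. \tag{2}$$
Since $I$ is continuous, nondecreasing and unbounded, $h_n\to0$ uniformly in $\gamma\le\bar\gamma$. Since $I(N)\le N\sum_k\lambda_k$, we also have $h_n\gtrsim n^{-1/2}$.

**Theorem 1 (Minimax Rate).** *Under (A.1)–(A.3) there are constants $c,C>0$ such that the following hold for all large $n$ and all $\gamma\in[0,\bar\gamma]$.*

1. *For every $\boldsymbol\beta\in\Theta(\gamma)$ and $x\ge1$, with probability at least $1-C/n-C\exp(-cx^{2\gamma+1})$, Algorithm 1 selects exactly the active covariates, finds the correct sequence of zero and active intervals for each, and locates every edge within $xh_n$.*
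2. *$ch_n\le R_n(\Theta(\gamma))\le Ch_n$, and Algorithm 1 attains the upper bound.*

*The lower bound holds even if the distribution of $\boldsymbol X$, the active set and all edges but one are known. For $\gamma>0$ it also holds if the coefficients are restricted to a Hölder ball of order $\gamma$ with a sufficiently large fixed radius.*

In particular, knowing the rest of the double-sparsity structure does not improve the rate. To compare $h_n$ with the resolution available for the coefficient itself, put
$$r_n=1/\min\{k:n\lambda_k\le k^{2\gamma+1}\}.$$

**Proposition 1.** *Assume (A.2) and $\gamma>0$. Restrict $\Theta(\gamma)$ to a large Hölder ball of order $\gamma$, with $S(\beta_1)=[1/2,1]$ and $\beta_j=0$ for $j>1$. For large $n$ there is $t_n\in[3/4,1]$ at which every estimator of $\beta_1(t_n)$ has maximal mean absolute error at least $cr_n^\gamma$.*

When $h_n=o(r_n)$, Algorithm 1 therefore classifies points correctly where the coefficient is of smaller order than the uniform error of any estimator. This happens under the following condition of fast decay.

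**(A.4)** There is an integer $A_0$ with $\lambda_{A_0k}\le\lambda_k^2$ for all large $k$.

**Corollary 1 (Super-resolution).** *Under (A.4), for every $\gamma$,*
$$r_n\asymp\frac1{D(n)},\qquad h_n\asymp\frac1{I(n)}\asymp\frac{1}{D(n)\min\{D(n),\log n\}}.$$

Margin conditions often bound the signal only from below, which corresponds to $\gamma'=0$. The next result gives the cost of allowing the two exponents to differ.

**Theorem 2 (Unequal Margins).** *Under (A.1)–(A.4), for fixed $0\le\gamma'<\gamma\le\bar\gamma$,*
$$R_n(\Theta(\gamma',\gamma))\asymp\frac{\log^2I(n)}{I(n)}.$$
*The rate is attained by Algorithm 1 with the index $q$ dropped, the lower and upper exponents in (1) set to $\gamma$ and $0$, and $m_0$ a large constant.*

## 4 Application to Standard Covariance Models

Table 1 evaluates the two rates. For the stationary examples, the eigenvalue orders follow from (S.2) and Lemma 1(b) below. Sharp versions are due to Widom (1963, 1964). The first row uses $I(N)\asymp N^{1/(2a)}$, and the other rows use Corollary 1.

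| Eigenvalues | Example | Resolution $r_n$ | Edge rate $h_n$ |
|---|---|---|---|
| $\lambda_k\asymp k^{-2a}$ | Matérn; Brownian motion ($a=1$) | $n^{-1/(2a+2\gamma+1)}$ | $n^{-1/(2a+2\gamma+1)}$ |
| $-\log\lambda_k\asymp k^b$, $b\le1$ | $f(\omega)=\exp(-\lvert\omega\rvert^b)$ | $(\log n)^{-1/b}$ | $(\log n)^{-1-1/b}$ |
| $-\log\lambda_k\asymp k\log k$ | squared-exponential; band-limited | $\log\log n/\log n$ | $(\log\log n/\log n)^2$ |
| $-\log\lambda_k\asymp k^b$, $b>1$ | Fourier expansion | $(\log n)^{-1/b}$ | $(\log n)^{-2/b}$ |

*Table 1. Resolution for the coefficient and minimax rate for the zero subregions.*

For rough curves the order of the edge changes the polynomial exponent, in line with the simulations of Hall and Hooker (2016), where smoother edges were harder to locate. In the last three rows it affects only constants, and unequal margins cost a factor $(\log\log n)^2$.

## 5 Conclusion

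Equation (2) determines how accurately local sparsity can be recovered. Each visible eigendirection contributes a bounded amount to the resolution of the coefficient. To the location of an edge it contributes its log signal-to-noise ratio, capped by its index.

The results give rates and not sharp constants. They assume fully observed curves, Gaussian errors and known values of $K,L,\Delta,\eta,\bar\gamma$. The initial search is polynomial in $n$ and $J$ for fixed class constants, but it is not meant as a practical method. Whether a single convex penalty such as that of FadDoS attains $h_n$ remains open.

# Supplementary Material

Section S1 proves the deterministic inequalities, and Section S2 proves the statistical results. Constants $c,C$ may change from line to line. In Section S1 and in Lemma 6 they depend only on $L,\Delta,\bar\gamma$, and not on $Q$. For a given $N>0$ we write $w_k=\log_+(N\lambda_k)$.

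In case (T), the frequency $\omega_k$ of $\phi_k$ lies in $\frac\pi2\mathbb Z\cap[\pi(k-1),\pi k]$, and each value occurs at most twice.

## S1 Derivation of the Edge Inequalities

### S1.1 Eigenvalues and Frequencies

**Lemma 1.** *In case (S) there is an absolute integer $A\ge25$ such that, for all $k\ge1$ and $u\in L^2[0,1]$:*

*(a) $\int_{-k}^k|\hat u|^2\le C\{Q(u)/\lambda_{Ak}+e^{-k}\|u\|_2^2\}$.*

*(b) $f(\pi k)\le\lambda_k$, and $f(\omega)\le2(Ak/|\omega|)^{Ak}\lambda_k$ for $0<|\omega|\le\pi k$.*

*Proof.* Let $0<\xi\le k$ and $m=8k$. The Taylor polynomial $T$ of $\hat u$ of degree $m-1$ satisfies $|\hat u-T|\le\|u\|_2|\omega|^m/m!$. Expanding $T$ in Legendre polynomials and using $|P_l(x)|\le\max(1,2|x|)^l$ gives
$$\|T\|_{L^2[-k,k]}\le m(2k/\xi)^m\|T\|_{L^2[-\xi,\xi]}.$$
Hence
$$\|\hat u\|_{L^2[-k,k]}\le(4k/\xi)^m\|\hat u\|_{L^2[-\xi,\xi]}+2m\sqrt{2k}\,\frac{(2k)^m}{m!}\|u\|_2 .$$
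We have $(2k)^m/m!\le(e/4)^{8k}$, and $f$ is monotone. So whenever $f(\xi)>0$,
$$\int_{-k}^k|\hat u|^2\le2(4k/\xi)^{16k}\frac{Q(u)}{f(\xi)}+Ce^{-k}\|u\|_2^2. \tag{S.1}$$

If $u$ is orthogonal to the polynomials of degree less than $24k$, then $|\hat u(\omega)|\le(|\omega|/8k)^{24k}\|u\|_2$. The min–max principle yields
$$\lambda_{25k}\le2\pi f(k)+\sup_{0<\xi\le k}f(\xi)(\xi/4k)^{16k}. \tag{S.2}$$
If the first term is at least $\lambda_{25k}/2$, then (a) follows from $\int_{-k}^k|\hat u|^2\le Q(u)/f(k)$. Otherwise it follows from (S.1).

For (b), consider the $k$-dimensional space of step functions on $k$ equal intervals. There $\hat u(\omega)$ is $\mathrm{sinc}(\omega/2k)$ times a trigonometric polynomial of period $2\pi k$, up to a unimodular factor. Parseval's identity gives $\int_{-\pi k}^{\pi k}|\hat u|^2\ge(8/\pi)\|u\|_2^2$, so $\lambda_k\ge f(\pi k)$.

Now apply (S.1) on this space with $k'=A_1k$ in place of $k$, where the integer $A_1\ge4$ makes $Ce^{-k'}\le1$. Min–max gives $f(\xi)\le2(4k'/\xi)^{16k'}\lambda_k$ for $\xi\le k'$. Take $A=16A_1$. ∎

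### S1.2 Detecting an Edge

Let $|u|\le2L$ on $[0,1]$, and let $u$ vanish on $[a-d,a]$, where $[a-d,a+d]\subset[0,1]$. Extend $u$ to $\tilde u$ on $\mathbb R$, by zero in case (S) and by its series in the $\phi_k$ in case (T). In case (T), $\tilde u$ has period 4, and on each interval between consecutive integers it equals $u$ up to reflection and sign. Define
$$v(t)=\tilde u(a+t)\,\mathbb I(0<t<4-d),\qquad V(z)=\int_0^\infty v(t)e^{-zt}dt.$$
The next two lemmas hold with the same proofs if time is reversed. Put $A'=2A$.

**Lemma 2.** *For all $k\ge1$, $\int_{-k}^k|\hat v|^2\le C\{Q(u)/\lambda_{A'k}+e^{-ck}\}$.*

*Proof.* We use the standard cutoffs of Hörmander (1983, Chapter 1). For $m\ge1$, let $\chi$ be the indicator of $[-d/2,4-d/2]$ convolved with $m$ centred uniform densities of width $d/m$. Then $0\le\chi\le1$, $\chi=1$ on $[0,4-d]$, $\chi$ is supported in $[-d,4]$, and $|\chi^{(m)}|\le(2m/d)^m$. Since $\tilde u(a+\cdot)$ vanishes on $[-d,0]$ and on $[4-d,4]$, we have $v=\chi\,\tilde u(a+\cdot)$.

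Split $\tilde u(a+\cdot)=u_1+u_2$, where $u_1$ contains the frequencies in $[-2k,2k]$. Then
$$\|\chi u_1\|_2^2\le C\{Q(u)/\lambda_{A'k}+e^{-k}\}.$$
This follows from Lemma 1(a) in case (S). In case (T) it holds because $\omega_l\le2k$ implies $l\le2k$.

For $|\omega|\le k$, the function $e^{-i\omega t}u_2$ has no frequencies in $(-k,k)$. It is therefore the $m$th derivative of a function whose $L^2[-d,4]$ norm is at most $Ck^{-m}$. Integration by parts gives $|\widehat{\chi u_2}(\omega)|\le C(2m/(dk))^m$. Take $m=\max\{1,\lfloor dk/(2e)\rfloor\}$. ∎

**Lemma 3.** *Suppose also that $|u(a+t)|\le Lt^\alpha$ for $0<t\le d$, where $0\le\alpha\le\bar\gamma$. Let $s\ge2$, $H\ge1$ and $N>0$. If*
$$|V(s)|\ge e^{-H}s^{-\alpha-1}\qquad\text{and}\qquad Q(u)\le s^{-2\alpha-1}/N,$$
*then $\sum_{k\le s}\min(k,w_k)\le CHs$.*

*Proof.* If $N\lambda_{A'}<1$, the sum is at most $A'^2$. Otherwise let $M$ be the largest power of two with $M\le s/2$ and $N\lambda_{A'M}\ge1$. Every $k\le s$ with $w_k>0$ is less than $2A'M$. By monotonicity of $w_k$,
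$$\sum_{k\le s}\min(k,w_k)\le A'^2+2A'^2\,\Sigma,\qquad\Sigma=\sum_{k=1,2,4,\dots,M}k\min(k,w_{A'k}).$$
It remains to bound $\Sigma$.

The function $U(z)=\log|s^{\alpha+1}V(z)|$ is subharmonic on $\mathbb C$, and $U(s)\ge-H$. Since $|v(t)|\le Ct^\alpha$ for all $t>0$,
$$U(z)\le C+(\alpha+1)\log(s/\mathrm{Re}\,z)\qquad\text{for }\mathrm{Re}\,z>0. \tag{S.3}$$

*Step 1: $U$ is very negative on the imaginary axis.* Let $B_1=[-1,1]$, and let $B_k=\{k/2<|\omega|\le k\}$ for $k=2,4,\dots,M$. By Lemma 2, the mean of $e^{2U(i\omega)}$ over $B_k$ is at most
$$\frac{Cs}{k}\big(e^{-w_{A'k}}+s^{2\alpha+1}e^{-ck}\big)\le C(s/k)^{2\alpha+2}e^{-c'\min(k,w_{A'k})}.$$
Apply Jensen's inequality on each block, both to $U$ and to $U_+\le\frac12\log(1+e^{2U})$. The sum of $k\log(Cs/k)$ over powers of two $k\le s$ is $O(s)$. We obtain
$$\int_{-M}^MU(i\omega)\,d\omega\le Cs-c\,\Sigma,\qquad\int_{-M}^MU_+(i\omega)\,d\omega\le Cs. \tag{S.4}$$

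*Step 2: transfer to the point $s$.* Let $\mathcal D$ be the set of points at distance less than $s$ from the segment $s+i[-M,M]$. Its boundary consists of $i[-M,M]$, a parallel segment and two semicircles. Let $\varrho$ be the density of harmonic measure on $\partial\mathcal D$ seen from $s$.

The domain is convex, and each tangent line is at distance at least $s$ from the point $s$. Comparison with the tangent half-plane gives $\varrho\le1/(\pi s)$ everywhere. For $|\omega|\le M\le s/2$, comparison with the inscribed disc of radius $s$ centred at $s+i\omega$ gives
$$\varrho(i\omega)\ge\frac{s^2-\omega^2}{2\pi s(s^2+\omega^2)}\ge\frac1{4\pi s}.$$
By (S.3) and the integrability of $\log(1+\cos\varphi)$, the boundary outside $i[-M,M]$ contributes at most $C$ to $\int U\varrho$. Hence
$$-H\le U(s)\le C+\frac1{\pi s}\int_{-M}^MU_+(i\omega)\,d\omega-\frac1{4\pi s}\int_{-M}^MU_-(i\omega)\,d\omega .$$
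With the second bound in (S.4), this gives $\int_{-M}^MU(i\omega)\,d\omega\ge-CHs$. The first bound then gives $\Sigma\le CHs$. ∎

### S1.3 Hiding an Edge

The next lemma cancels the visible part of a perturbation by changing it only to the right. Let $\delta$ denote the unit mass at $0$.

**Lemma 4.** *For every $N>0$ there is a real $g$ supported in $[0,1/4]$ such that*
$$\|g\|_2^2\le C(1+I(N)),\qquad Q(b-b*g)\le C\|b\|_2^2/N$$
*for all real $b\in L^2$ supported in $[0,3/4]$. Moreover, $\delta-g$ is a finite convolution of measures $\delta-g_l$ on $[0,\infty)$, where*
$$|g_l|\le3p_l,\qquad P:=\sum_lp_l\le C(1+I(N)),\qquad\max_lp_l\le C(1+D(N)).$$

*Proof.* *One factor.* Let $g_0(t)=3(1-t)^2$ on $[0,1]$, and put $E_0=1-\hat g_0$. Then
$$|E_0(\omega)|\le\min(1,|\omega|/4),\qquad|1-E_0(\omega)|\le6/|\omega|. \tag{S.5}$$
The bounds $|\omega|/4$ and $6/|\omega|$ come from the first moment and the total variation of $g_0$. For the bound $1$, direct integration gives $|E_0|^2=36(F_1^2+F_2^2)/\omega^6$, where
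$$F_1=\cos\omega-1+\omega^2/2,\qquad F_2=\sin\omega-\omega+\omega^3/6.$$
For $\omega>0$ we have $(F_1^2+F_2^2)'=F_1\omega^3/3\le\omega^5/6$, which proves the claim.

A factor of scale $p$ and centre $\xi$ is the measure $\delta-p\,g_0(pt)e^{i\xi t}dt$. It is supported in $[0,1/p]$ and has Fourier transform $E_0((\omega-\xi)/p)$.

*The product.* Let $k_*$ be the least $k$ with $w_k\le k$. Then $I(N)=k_*(k_*-1)/2+\sum_{k\ge k_*}w_k$. Put $\nu_l=\#\{k:w_k\ge l\}$ and $B=4(A+1)$. Define $\delta-g$ as the convolution of two families of factors.

- The first has centre $0$ and scales $B\max(k_*,\nu_l)$, for $l=1,\dots,k_*$.
- The second has scale $Bk_*$. In case (S) it consists of $Ak_*$ factors with centre $0$. In case (T) it has one factor at each of the centres $\omega_k$ and $-\omega_k$, for every $k<k_*$.

The centres are symmetric, so $g$ is real. Its support lies in $[0,(A+1)/B]=[0,1/4]$. Since $\sum_{l\le k_*}\nu_l\le k_*^2+I(N)$ and $k_*^2\le1+4I(N)$, the bound on $P$ holds. The bound on $\max_lp_l$ follows from $\nu_l\le D(N)$ and $k_*\le D(N)+1$.

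Let $E=1-\hat g$. All centres have modulus at most $P/2$, so (S.5) gives $|\hat g|\le2$ everywhere and $|\hat g(\omega)|\le12P/|\omega|$ for $|\omega|\ge P$. Thus $\|g\|_2^2\le CP$.

*The bound on $Q$.* Let $E_1$ be the transform of the first family. Take $k\ge k_*$ and $|\omega|\le2\pi k$. For each $l\le\lfloor w_k\rfloor$ we have $l\le k_*$ and $\nu_l\ge k$, so the $l$th factor has modulus at most $1/e$. Therefore
$$N\lambda_k|E_1(\omega)|^2\le e. \tag{S.6}$$

In case (T), $E(\omega_k)=0$ for $k<k_*$. By (S.6) and Bessel's inequality on $[0,4]$,
$$Q(b-b*g)\le\frac{2e}N\sum_k|\hat b(\omega_k)|^2\le C\|b\|_2^2/N.$$

In case (S), Lemma 1(b) and (S.6) give $Nf|E|^2\le e$ on $\pi k\le|\omega|\le\pi(k+1)$ for every $k\ge k_*$. For $|\omega|\le\pi k_*$, the squared modulus of the second family is at most $(|\omega|/(Ak_*))^{Ak_*}$. Lemma 1(b) and (S.6) with $k=k_*$ then give $Nf|E|^2\le2e$. Plancherel's identity finishes the proof. ∎

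## S2 Proofs

### S2.1 Proof of Theorem 1: Upper Bound

**Lemma 5.** *Under (A.1)–(A.3) and for large $n$, with probability at least $1-e^{-cn}$, every $\boldsymbol u$ with at most $2K$ nonzero entries satisfies*
$$n\|\boldsymbol u\|_n^2+\|\boldsymbol u\|_2^2\ge cn\sum_jQ(u_j). \tag{S.7}$$

*Proof.* We use the small-ball method of Koltchinskii and Mendelson (2015). Fix a set of at most $2K$ coordinates, with second-moment operator $\Gamma$. By (A.2) and scaling, it suffices to bound $\|\boldsymbol u\|_n^2$ below on $\mathcal U=\{\langle\boldsymbol u,\Gamma\boldsymbol u\rangle=1,\ \|\boldsymbol u\|_2^2\le n\}$.

Let $\psi(x)=\min\{1,(4|x|-1)_+\}$, so that $\psi(x)\le16x^2$. The Paley–Zygmund inequality gives $\mathbb E\psi(\langle\boldsymbol X,\boldsymbol u\rangle)\ge9/(16\kappa)$ on $\mathcal U$. Also $\|(\Gamma+1/n)^{1/2}\boldsymbol u\|_2^2\le2$ on $\mathcal U$. By symmetrization and contraction, the expected uniform deviation of the empirical mean of $\psi$ is at most
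$$C\Big\{\frac1n\mathrm{tr}\,\Gamma(\Gamma+1/n)^{-1}\Big\}^{1/2}\le C\Big\{2K\sum_k\min(1/n,\kappa\lambda_k)\Big\}^{1/2}\to0 .$$
By the bounded differences inequality, the empirical mean exceeds $1/(4\kappa)$ throughout $\mathcal U$ with probability at least $1-e^{-cn}$. There are $e^{o(n)}$ sets of coordinates, so a union bound applies. ∎

**Lemma 6.** *There are $G$, $m_0$ and $C_2$ with the following property. Let $m\ge m_0$ and $\ell=2^{-m}\ge C_2h_n(\gamma)$. Let two far cells satisfy $|p-p'|\le5$, and let one of them contain a true pair $(\theta,\gamma)$. Then all $\boldsymbol b,\boldsymbol b'$ in their respective boxes satisfy*
$$nQ(b_j-b_j')\ge c(\ell/h_n)^{2\gamma+1}.$$

*Proof.* Put $u=b_j-b_j'$, $a=\min(p,p')\ell$ and $\alpha=\min(q,q')/m\le\gamma$. If $2^{-m_0}\le\Delta/20$, both constraints (1) apply on $[a-d,a+d]$. So $u=0$ on $[a-d,a]$, and $|u(a+t)|\le Lt^\alpha$ on $(0,d]$. In the Laplace integrals below, the range $t>d$ contributes $O(e^{-ds/2})$.

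Suppose first that $|q-q'|\ge G$, say $q<q'$. On $(0,d]$,
$$u(a+t)\ge L^{-1}(t-6\ell)_+^{\alpha+1/m}-Lt^{q'/m}.$$
Take $s=1/\ell$. Since $\ell^{1/m}=1/2$,
$$V(s)\ge s^{-\alpha-1}(c-C2^{-G})-O(e^{-ds/2}).$$
Fix $G$ so that the bracket is positive.

Otherwise $|q-q'|<G$ and, say, $p'\ge p+2$. On $(0,d]$,
$$u(a+t)\ge L^{-1}(t-\ell)_+^{(q+1)/m}-L(t-2\ell)_+^{\alpha}.$$
Take $s=\tau/\ell$ with $\tau\ge1$. Since $(q+1)/m\le\alpha+G/m$,
$$V(s)\ge s^{-\alpha-1}e^{-\tau}\big(c\,2^{-G}\tau^{-G/m}-Ce^{-\tau}\big)-O(e^{-ds/2}).$$
Fix $\tau$ large, and then $m_0$ large.

In both cases $V(s)\ge cs^{-\alpha-1}$ for some $s\in[1/\ell,\tau/\ell]$. Suppose now that $Q(u)\le s^{-2\gamma-1}/N$. Lemma 3 gives $\sum_{k\le s}\min(k,w_k)\le Cs$. The terms with $k\ge s/2$ show that $\min(s/2,w_{\lfloor s\rfloor})\le4C$. After enlarging $m_0$, this forces $w_{\lfloor s\rfloor}\le4C$. With $C_1=e^{4C}$, all terms of $I(N/C_1)$ beyond $s$ vanish, so $I(N/C_1)\le C_1s$.

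For $N=C_1nh_n^{2\gamma+1}$, this reads $1/h_n\le C_1\tau/\ell$ by (2). That is false if $C_2>C_1\tau$. Hence $Q(u)>s^{-2\gamma-1}/N$, which is the claim. ∎

We now prove part 1 and the upper bound in part 2, working on the event (S.7).

*Step 1: the initial estimator is consistent in $\|\cdot\|_*$.* The set $\{|u|\le2L\}$ is weakly compact in $L^2$. On it, $Q$ and $\|\cdot\|_*$ are weakly continuous and vanish only at $0$. So on this set one of them tends to zero if and only if the other does.

Choose $\boldsymbol b^*\in\mathcal M$ with $\|b_j^*-\beta_j\|_*\le1/\log n$ for all $j$, and with $b_j^*=0$ when $\beta_j=0$. Then $\sum_jQ(b_j^*-\beta_j)\to0$ uniformly in $\boldsymbol\beta$. Fix $z>0$. By (A.1), (A.2) and Chebyshev's inequality, $\|\boldsymbol b^*-\boldsymbol\beta\|_n\le z$ with probability at least $1-\kappa/n$ for large $n$.

With probability at least $1-|\mathcal M|e^{-nz^2/(2\sigma^2)}$, all $\boldsymbol b\in\mathcal M$ satisfy
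$$n^{-1}\sum_i\epsilon_i\langle\boldsymbol X_i,\boldsymbol b-\boldsymbol b^*\rangle\le z\|\boldsymbol b-\boldsymbol b^*\|_n.$$
The least squares inequality then gives $\|\boldsymbol\beta^\circ-\boldsymbol\beta\|_n\le3z$. Here $\log|\mathcal M|=o(n)$ and $z$ is arbitrary. By (S.7), for any fixed $\eta_1>0$ we have $\max_j\|\beta_j^\circ-\beta_j\|_*\le\eta_1$ with probability $1-O(1/n)$.

*Step 2: the structure is correct.* Take $\eta_1<\eta$. By condition 3 of Section 2.1, no interval of length $d$ is active for one of $\beta_j,\beta_j^\circ$ and zero for the other. Hence every edge of either function is within $d$ of an edge of the other with the same orientation. Edges are at least $2\Delta$ apart, so this matching is a bijection, and $\hat{\mathcal A}$ is the true active set.

Let $\theta$ and $\theta^\circ$ be matched, with the active side on the right. If their signs differed, the integral of $\beta_j-\beta_j^\circ$ over $[\theta+2d,\theta+3d]$ would have modulus at least $d^{\bar\gamma+1}/L>\eta_1$. So the signs agree. Integrating between $\theta$ and $\theta^\circ$ gives $|\theta-\theta^\circ|^{\bar\gamma+1}\le L(\bar\gamma+1)\eta_1$. For small $\eta_1$ we get $|\theta-\theta^\circ|\le2^{-m_0}$.

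*Step 3: the refinement.* On the event of Step 2, the boxes coincide with the nonrandom boxes built from the true active set, orientations and signs. We bound the errors of the tests between these nonrandom boxes, so no sample splitting is needed. Call the cell containing $(\theta,\gamma)$ the true cell. Its box contains $\boldsymbol\beta$.

Let $\boldsymbol b,\boldsymbol b'$ be a closest pair for the true cell and another cell. Such a pair exists by weak compactness and depends only on the covariates. By convexity, the empirical inner product of $\boldsymbol\beta-\boldsymbol b$ and $\boldsymbol b'-\boldsymbol b$ is nonpositive. The true cell can therefore lose only if
$$\sum_i\epsilon_i\langle\boldsymbol X_i,\boldsymbol b'-\boldsymbol b\rangle\ge\tfrac n2\|\boldsymbol b'-\boldsymbol b\|_n^2 .$$
Given covariates satisfying (S.7), this has probability at most
$$\exp\{-n\|\boldsymbol b'-\boldsymbol b\|_n^2/(8\sigma^2)\}\le C\exp\{-cnQ(b_j-b_j')\}. \tag{S.8}$$

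At each level, the cells that can be candidates together with the true cell lie in a fixed set of bounded size. Let $y\ge C_2$, and sum (S.8) over edges and levels using Lemma 6. Except with probability $C\exp(-cy^{2\gamma+1})$, the true cell wins against all far cells in this set at every level with $\ell\ge yh_n$.

The true cell is a candidate at level $m_0$. If it is a candidate at level $m$ and wins these tests, the selected cell is not far from it. The true cell is then a candidate at level $m+1$. By induction, the selected cell is not far from the true one at the last level with $\ell\ge yh_n$, where $\ell<2yh_n$.

Later levels move the estimate by at most $2\ell$, so $|\hat\theta-\theta|\le4\ell\le8yh_n$. If no level has $\ell\ge yh_n$, then $|\hat\theta-\theta|\le5\cdot2^{-m_0}\le5yh_n$. Taking $y=x/8$ proves part 1, since bounded values of $x$ are covered by enlarging $C$.

The loss is always at most $2K$, and on the event of part 1 it is at most $(K/\Delta)xh_n$. Integrating the tail bound gives the upper bound in part 2. ∎

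### S2.2 Proof of Theorem 1: Lower Bound

Let two parameters differ only in the first entry, by $u$. By (A.2), their Kullback–Leibler divergence is at most $\kappa nQ(u)/(2\sigma^2)$. If the divergence is at most $C$, every test between them has maximal error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). It thus suffices to find two members of $\mathcal F(\gamma,\gamma)$ with edges $ch_n$ apart and with $nQ(u)\le C$.

Use the coordinate $x=t-1/2$, and let $h=\varepsilon h_n$ for a small constant $\varepsilon$. Choose $R$ with $(1+1/R)^{-\bar\gamma}>1/L$. Let $\rho$ be smooth with $0\le\rho\le1$, $\rho=1$ on $(-\infty,R]$ and $\rho=0$ on $[2R,\infty)$. Take $g$ from Lemma 4 with $N=nh_n^{2\gamma+1}$, and define
$$b(x)=\{(x+h)_+^\gamma-x_+^\gamma\}\rho(x/h),\qquad\beta^{(0)}=x_+^\gamma,\qquad\beta^{(1)}=x_+^\gamma+b-b*g.$$
Since $\|b\|_2^2\le Ch^{2\gamma+1}$, Lemma 4 gives $nQ(\beta^{(1)}-\beta^{(0)})\le C$.

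By construction,
$$(1+1/R)^{-\gamma}(x+h)_+^\gamma\le x_+^\gamma+b(x)\le(x+h)_+^\gamma .$$
The function $g$ is supported on the positive half-line, and $\|g\|_2^2\le C/h_n$ by (2). Hence
$$|b*g(x)|\le\|g\|_2\Big(\int_{-\infty}^xb^2\Big)^{1/2}\le\|g\|_2\sqrt{(2R+1)h}\,(x+h)_+^\gamma\le C\sqrt\varepsilon\,(x+h)_+^\gamma .$$
For small $\varepsilon$ it follows that $L^{-1}(x+h)_+^\gamma\le\beta^{(1)}\le L(x+h)_+^\gamma$ on the whole domain. By the choice of $\eta$, both functions belong to $\mathcal F(\gamma,\gamma)$. Their edges are $1/2$ and $1/2-h$.

Finally let $\gamma>0$. Then $b=h^\gamma b_1(\cdot/h)$ for a fixed compactly supported $b_1$ that is Hölder of order $\gamma$, so the Hölder norm of $b$ is bounded. The support of $b$ has length $O(h)$, so Cauchy–Schwarz bounds the Hölder norm of $b*g$ by $C\sqrt h\|g\|_2\le C$. ∎

### S2.3 Proof of Proposition 1

Let $k=1/r_n$, which tends to infinity. Take $2k$ disjoint translates $\psi_l$ of a rescaled smooth bump in $[3/4,1]$, each of width $1/(8k)$ and height $k^{-\gamma}$. The coefficient vectors whose combinations are orthogonal to the first $k$ eigenfunctions of $Q$ form a subspace of dimension at least $k$. The orthogonal projection $\Pi$ onto it therefore has a diagonal entry $\Pi_{l_0l_0}\ge1/2$.

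Put $u=\sum_l\Pi_{ll_0}\psi_l$. Its coefficient vector has norm at most 1. So its Hölder norm is bounded, and
$$nQ(u)\le n\lambda_k\|u\|_2^2\le Cn\lambda_kk^{-2\gamma-1}\le C.$$
At the peak $t_n$ of $\psi_{l_0}$ we have $u(t_n)\ge r_n^\gamma/2$. For large $n$, both $(t-1/2)_+^\gamma$ and $(t-1/2)_+^\gamma+u$ lie in the class. The two-point bound of Section S2.2 applies. ∎

### S2.4 Proof of Corollary 1

Applying (A.4) at $k=D(N)+1$ gives $D(N^2)\le CD(N)$ for large $N$. Iterating gives $D(N)\le(\log N)^C$.

Only the first $D(N)$ terms of $I(N)$ can be nonzero, and each is at most $\min\{D(N),\log(N\lambda_1)\}$. Each term with $k\le D(\sqrt N)$ is at least $\min(k,\frac12\log N)$. Hence
$$I(N)\asymp D(N)\min\{D(N),\log N\},$$
and $I(\sqrt n)\asymp I(n)\le(\log n)^C$.

Equation (2) gives $h_n\ge1/I(n)$, so $\sqrt n\le nh_n^{2\gamma+1}\le n$ for large $n$. Thus $h_n\asymp1/I(n)$. Likewise, $n\lambda_k\le k^{2\gamma+1}$ holds at $k=D(n)+1$ and fails for $k\le D(\sqrt n)$. So $1/r_n\asymp D(n)$. ∎

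### S2.5 Proof of Theorem 2

Write $I=I(n)$. By Section S2.4, $\log I\asymp\log D(n)=O(\log\log n)$.

*Upper bound.* Steps 1 and 2 of Section S2.1 are unchanged. Consider a level with $m\ge m_0$ and $\ell\ge y\log^2I/I$, where $y$ is a large constant. Take boxes with $p+2\le p'\le p+5$, and put $u=b_j-b_j'$ and $a=p\ell$. With $s=(\gamma+1)\log(1/\ell)/\ell$ and $m_0$ large,
$$V(s)\ge ce^{-s\ell}s^{-\gamma-1}-Le^{-2s\ell}/s-O(e^{-ds/2})\ge cs^{-2\gamma-2}.$$
Also $s\log s\le CI/y$.

Suppose $Q(u)\le n^{-3/4}$. Lemma 3 applies with $\alpha=0$, $N=\sqrt n$ and $H=C\log s$. For $k\le D':=D(n^{1/4})$ we have $w_k\ge\frac14\log n$. With $s'=\min(s,D')$, the lemma gives
$$s'\min(s',\log n)\le Cs\log s .$$
If $s\ge D'$, this says $I\le CI/y$, which is false for large $y$. If $s<D'$, it says $\min(s,\log n)\le C\log s$. This is false for large $m_0$ and $n$, because $\log s=O(\log\log n)$.

So $nQ(u)>n^{1/4}$. By (S.8), all relevant tests at these levels are correct with probability $1-O(1/n)$. The induction of Step 3 then gives the upper bound.

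*Lower bound.* Let $h=\varepsilon\log^2I/I$, and take $g$ from Lemma 4 with $N=n$. Then $P\le CI$, and by Corollary 1,
$$h\max_lp_l\le\frac{C\log^2I}{\min\{D(n),\log n\}}\to0 .$$

The convolution inverse of $\delta-g_l$ on $[0,\infty)$ is $\delta+\sum_{r\ge1}g_l^{*r}$. On $[0,2h]$ the series is bounded by $3p_le^{6p_lh}\le6p_l$. Let $\mu$ be the convolution of these inverses. It is the inverse of $\delta-g$, and so it is real. Expanding the product bounds its total variation:
$$|\mu|([0,2h])\le\sum_{r\ge0}\frac{(6P)^r}{r!}\frac{(2h)^r}{r!}\le\exp\big(2\sqrt{12Ph}\big)\le I^{C\sqrt\varepsilon}.$$

Again put $x=t-1/2$. Let $b$ be the restriction to $[-h,h]$ of $\mu*(\cdot+h)_+^\gamma$, and let $u=b-b*g$. Since $\mu$ and $g$ are supported on the positive half-line, $u(x)=(x+h)_+^\gamma$ for $x\le h$. Moreover $\|b\|_\infty\le(2h)^\gamma I^{C\sqrt\varepsilon}$. Fix $\varepsilon$ with $C\sqrt\varepsilon<\gamma-\gamma'$. For $x>h$,
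$$|u(x)|\le\|b\|_2\|g\|_2\le Ch^\gamma I^{C\sqrt\varepsilon}\log I=o(h^{\gamma'}).$$

Take $\beta^{(0)}=x_+^{\gamma'}$ and $\beta^{(1)}=x_+^{\gamma'}+u$. We claim that, for large $n$,
$$L^{-1}(x+h)_+^\gamma\le\beta^{(1)}\le L(x+h)_+^{\gamma'}.$$
For $x\le h$ this follows from the formula for $u$ and from $(2h)^{\gamma-\gamma'}\to0$. For $x>h$ we have $\beta^{(1)}=(1+o(1))x^{\gamma'}$ uniformly, which gives the upper bound. The lower bound holds because $(x+h)^\gamma=o(x^{\gamma'})$ for $h<x\le\sqrt h$, and $(x+h)^\gamma\le(1+o(1))x^{\gamma'}$ for $x>\sqrt h$.

Both functions therefore lie in $\mathcal F(\gamma',\gamma)$, and their edges are $h$ apart. Lemma 4 gives $nQ(u)\le C\|b\|_2^2\to0$. The two-point bound of Section S2.2 completes the proof. ∎
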